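# Efficiency of subspace-based estimators for elliptical distributions in large arrays: the loss of equivariant projectors and its removal

Claude

*Autonomous unpublished manuscript*

**Keywords:** subspace-based algorithm, stochastic and semiparametric Cramér-Rao bounds, RES/CES distributions, large arrays, spiked model, spatial signs

## Abstract

Abeida and Delmas proved that an estimator built on the principal projector of the maximum likelihood scatter estimate attains the stochastic Cramér-Rao bound (CRB). Their theorem requires a fixed number $N$ of sensors, a known density generator and finite fourth-order moments. We let $N$ grow with the number $K$ of snapshots, with $N/K\to c\in[0,\infty)$, for real, circular and non-circular elliptical data. We assume a fixed and known number of sources, signal-to-noise eigenvalues with finite positive limits $\ell_i$, a uniformly regular parametrization, and a generator whose Fisher coefficient tends to one. The last condition holds for all compound Gaussian laws.

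We prove that any unitarily equivariant subspace of dimension $o(N)$, even when supplemented by arbitrary invariant statistics, retains asymptotically at most the fraction $(1-c/\ell_i^2)_+$ of the information in the $i$-th signal mode. An explicit estimator attains the resulting bound when all $\ell_i^2>c$. Equivariant projectors can therefore be efficient if and only if $c=0$. We then construct a projector, steered by the array model, with which the same estimator attains the CRB for all such $c$ and $\ell_i$. It needs neither the generator nor any moment, and so attains the semiparametric CRB in this regime.

## 1. Introduction

In direction of arrival (DOA) estimation and blind identification, the parameter of interest is often determined by the column space of a mixing matrix. Subspace-based algorithms such as MUSIC [2] and weighted subspace fitting [3] first reduce the data to a few principal components. It is natural to ask whether this reduction loses information. For a fixed array, Abeida and Delmas showed that asymptotically it does not, first for Gaussian data [4] and then for real elliptical symmetric (RES), circular complex (C-CES) and non-circular complex (NC-CES) data [1]. Their main theorem [1, Result 3] says that the asymptotically minimum variance (AMV) bound for the projector of the maximum likelihood (ML) $M$-estimate equals the stochastic CRB. They also asked for an estimator that attains the semiparametric CRB [5] without using the generator.

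For fixed $N$, the equality of the two CRBs is studied further in [6], adaptation to the generator goes back to Bickel [7], and rank-based estimators are given in [8,9]. For $N$ proportional to $K$, particular algorithms have been analysed: MUSIC and G-MUSIC [10–12], robust G-MUSIC [13], and ESPRIT [14]. The works closest to ours are [11,12]. They prove central limit theorems for G-MUSIC and MUSIC in Gaussian noise above the separation threshold, and the factor $(1+\ell)/(\ell^2-c)$ already appears in their variances. It is also well known that ML methods suffer less from the threshold effect. To our knowledge, no lower bound covering all algorithms and all equivariant scatter estimates was available in this regime.

Our aim is to find the range of array sizes in which the theorem of [1] survives, and to restore it beyond that range. Under hypotheses H1–H3 below, we obtain three conclusions.

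1. A closed-form bound holds for every algorithm based on an equivariant subspace of dimension $o(N)$. It covers the projectors of all $M$-estimates, including the ML one, and it is attained when all $\ell_i^2>c$.
2. This bound equals the CRB if and only if $N=o(K)$.
3. A non-equivariant projector of the same rank as the signal subspace yields the CRB for every finite $c$, including below the separation threshold. It does not use the generator, which answers the question of [1] in this large-array regime.

We use several known ideas. The spatial sign covariance matrix was applied to DOA estimation in [15] and studied in high dimension in [16,17]. The spectral limits in Lemma 2 are classical [18–20]. The overlap bound in Lemma 3(b) is akin to the Bayes optimality of principal components in Gaussian spiked models [21]. Invariance is combined with the van Trees inequality in [22], and our algorithm is a one-step version [23, Sec. 5.7] of weighted subspace fitting. The main new step is an integration by parts over rotations, which identifies the part of the score that an equivariant subspace can retain.

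Section 2 sets out the model and the class of statistics. Section 3 defines the risk and recalls the lower-bound tool. Section 4 contains the results, Section 5 evaluates them for a linear array, and Section 6 concludes. The proofs are in the Appendix.

The symbol $^+$ denotes the transpose in the real case and the conjugate transpose in the complex case. In the real case, "unitary" and "Hermitian" mean orthogonal and symmetric. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. Hermitian matrices are compared in the Loewner order, and $x_+=\max(x,0)$. Unless otherwise stated, random quantities converge in probability.

## 2. Data model and subspace-based estimation

### 2.1. General parametric model

Put $d=1$ for RES data and $d=2$ for C-CES data. The $N$-dimensional snapshots $y_1,\dots,y_K$ are independent with density

$$p(y)=|\Sigma|^{-d/2}g(y^+\Sigma^{-1}y),\qquad \Sigma=A(\theta)R_xA^+(\theta)+\sigma^2I. \tag{1}$$

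Here $\theta\in\Theta\subset\mathbb R^L$, the $N\times P$ matrix $A(\theta)$ has full column rank, and $R_x$ is an unrestricted positive definite matrix. We can write $y_k=\sqrt{Q_k}\,\Sigma^{1/2}e_k$, where $e_k$ is uniform on the unit sphere and independent of $Q_k>0$.

The NC-CES models of [1, (11), (12)] are included. The stacked real and imaginary parts of the data follow (1) with $d=1$, dimension $2N$, and respective mixing matrices

$$\begin{pmatrix}\mathrm{Re}A\\ \mathrm{Im}A\end{pmatrix},\qquad\begin{pmatrix}\mathrm{Re}A&-\mathrm{Im}A\\ \mathrm{Im}A&\mathrm{Re}A\end{pmatrix}.$$

In those cases, $N$ and $P$ below are the dimensions of these real matrices.

Our estimators are scale invariant, so we absorb $\sigma^2$ into $g$. At the true parameter $\theta_0$, write

$$\Sigma=I+U\Lambda U^+,\qquad U=[u_1,\dots,u_P],\qquad U^+U=I, \tag{2}$$

with $\Lambda$ diagonal. Let $\Pi(\theta)$ be the orthogonal projector onto the range of $A(\theta)$. Set $\Pi^\perp=I-UU^+$ and $D_a=\partial_a\Pi(\theta_0)U$. Then $U^+D_a=0$ and $\partial_a\Pi(\theta_0)=D_aU^++UD_a^+$. For $h\in\mathbb R^L$, write $D_h=\sum_ah_aD_a$.

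All these objects may depend on $K$, subject to the following hypotheses.

**H1 (regime).** $K\to\infty$, $N\to\infty$ and $N/K\to c\in[0,\infty)$. The integers $P$ and $L$ are fixed and known. The matrix $\Lambda$ converges to $\mathrm{diag}(\ell_1,\dots,\ell_P)$ with $\ell_1\ge\dots\ge\ell_P>0$. We use the same symbol for $\Lambda$ and its limit.

**H2 (parametrization).** With constants independent of $K$:

- $\Theta$ is compact, contains a ball of radius $\delta>0$ around $\theta_0$, and satisfies $\log(2+\mathrm{diam}\,\Theta)=o(N)$;
- $\Pi(\cdot)$ is Lipschitz on $\Theta$ and has bounded continuous derivatives up to order three on that ball;
- the matrices $D_a^+D_b$ converge, and

$$\|\Pi(\theta)-\Pi(\theta_0)\|_F\ge\delta\min(1,\|\theta-\theta_0\|),\qquad\theta\in\Theta. \tag{3}$$

**H3 (generator).** The function $g$ is positive and continuously differentiable on $(0,\infty)$. With $\phi=-(2/d)g'/g$, its Fisher coefficient satisfies

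$$\xi\stackrel{\rm def}{=}\frac{\mathrm E[\phi^2(Q)Q^2]}{N(N+2/d)}\longrightarrow1. \tag{4}$$

In array processing, H2 corresponds to measuring $\theta$ in beamwidths (see Section 5). The coefficient $\xi$ is the $\xi_2$ of [1]. Since $\mathrm E[\phi(Q)Q]=N$,

$$\mathrm E\big(\phi(Q)Q/N-1\big)^2=\xi\Big(1+\frac2{dN}\Big)-1. \tag{5}$$

The left side is $4/(dN)^2$ times the location Fisher information of $\log Q$. Adding an independent log-texture cannot increase that information, and $\xi=1$ for Gaussian data. Every compound Gaussian law therefore satisfies $N/(N+2/d)\le\xi\le1$, and hence H3. This includes all Student, Cauchy and $K$-distributions. Generalized Gaussian laws with a fixed exponent also satisfy H3.

### 2.2. Subspace-based estimation

A *subspace statistic* is a pair $T=(M,\eta)$ with two properties:

- $M$ is an $N\times N$ Hermitian matrix of rank at most $r_K$, where $r_K=o(N)$ is deterministic;
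- when every $y_k$ is replaced by $Oy_k$ with $O$ unitary, $T$ becomes $O\cdot T=(OMO^+,\eta)$.

A subspace-based estimator is any measurable function of $T$. This function may use the array model and $g$.

The principal projector of any $M$-estimate of scatter is a subspace statistic, so the estimators considered in [1] belong to this class. So do weighted subspace fitting and spiked G-MUSIC, for which $M$ is a truncated eigendecomposition. The invariant part $\eta$ may contain all sample eigenvalues, or even the whole Gram matrix $(y_j^+y_k)$.

We denote by $\mathcal G$ the group of unitary matrices $O$ with $OU=U$. It preserves the law of the data.

## 3. Problem formulation and brief review of lower bounds

### 3.1. Problem formulation

For a $P\times P$ matrix $\Omega\ge0$, define

$$[J(\Omega)]_{ab}=\lim\ d\,\mathrm{Re\,tr}(D_a\Omega D_b^+). \tag{6}$$

The map $J$ is linear and monotone. By (3), $J(\Omega)>0$ whenever $\Omega>0$. Put

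$$\Omega_c=\mathrm{diag}\Big(\frac{(\ell_i^2-c)_+}{1+\ell_i}\Big),\qquad\text{so that}\quad\Omega_0=\Lambda^2(I+\Lambda)^{-1}. \tag{7}$$

In the basis $U$, the per-snapshot stochastic CRB of [1, (45)] is the inverse of the matrix with entries $\xi d\,\mathrm{Re\,tr}(D_a\Omega_0D_b^+)$. Its limit under H1–H3 is $\mathrm{CRB}=J(\Omega_0)^{-1}$.

The AMV theory compares differentiable algorithms in a fixed dimension. Since our dimension grows, we compare all measurable algorithms through a local risk. Let $\mathcal V_K(\tau)$ be the set of model points $(\theta,\Sigma')$ such that $\Sigma'$ has the same eigenvalues as $\Sigma$ and $\|\theta-\theta_0\|+\|\Sigma'-\Sigma\|_F\le\tau/\sqrt K$. For $v\in\mathbb R^L$, define

$$\mathcal R(v)=\lim_{\tau\to\infty}\liminf_{K\to\infty}\ \sup_{\mathcal V_K(\tau)}\mathrm E\min\big\{K\,[v^T(\hat\theta-\theta)]^2,\ \tau^3\big\}. \tag{8}$$

We call $\hat\theta$ *efficient* if $\mathcal R(v)=v^T\mathrm{CRB}\,v$ for all $v$.

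Any sequence of points of $\mathcal V_K(\tau)$ again satisfies H1 and H2 along subsequences, with the same $J(\Omega_c)$ and $J(\Omega_0)$. Indeed, (3) persists near $\theta_0$ by the derivative bounds, and elsewhere by the triangle inequality. The Gaussian limits proved below are thus locally uniform, and a limiting covariance $V$ gives $\mathcal R(v)=v^TVv$.

### 3.2. Brief review of the van Trees bound

Let $\Phi=\Lambda(I+\Lambda)^{-1}$. If $U$ moves with velocity $D$, where $U^+D=0$, and $\Lambda$ is fixed, the score of the sample is $d\,\mathrm{Re\,tr}(D^+S)$, where

$$S=[s_1,\dots,s_P]=\Pi^\perp\sum_{k=1}^K\phi(Q_k)y_ky_k^+U\Phi. \tag{9}$$

The score of a statistic $T$ is the conditional expectation of this score. We measure its size by

$$\Omega_T=\frac{\mathrm E[\bar S^+\bar S]}{K(N-P)},\qquad\bar S=\mathrm E[S\mid T]. \tag{10}$$

The van Trees inequality [24] takes the following form here.

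**Theorem 1.** *Assume H1–H3. Let $T$ be a subspace statistic or the whole sample. Its Fisher information in the direction $D$ is $Kd\,\mathrm{tr}(D\Omega_TD^+)$. If $\Omega_T\le\Omega+o(1)I$, then every estimator that is a function of $T$ satisfies*

$$\mathcal R(v)\ge v^TJ(\Omega)^{-1}v. \tag{11}$$

*For singular $J(\Omega)$, the right side is computed with the pseudo-inverse if $v$ lies in the range of $J(\Omega)$, and is $+\infty$ otherwise. For the whole sample, (11) holds with $\Omega=\Omega_0$.*

## 4. Efficiency of projector-based estimators

### 4.1. Estimates of the scatter matrix and of the projector

Both of our projectors are derived from the spatial sign covariance matrix

$$C=\frac NK\sum_{k=1}^K\frac{y_ky_k^+}{\|y_k\|^2}, \tag{12}$$

whose law does not depend on $g$. The *principal projector* $\Pi_{\rm pc}$ projects onto the $P$ leading eigenvectors of $C$. It is a subspace statistic.

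The *steered projector* $\Pi_{\rm st}$ projects onto the range of

$$(C-I)A(\theta_C),\qquad\text{where}\quad\theta_C\in\arg\max_{\theta\in\Theta}\mathrm{tr}(\Pi(\theta)C). \tag{13}$$

It results from one power iteration started on the array manifold, so it is not equivariant. Throughout, maximizers are chosen measurably, and estimators are defined arbitrarily when a required inverse does not exist.

### 4.2. Asymptotic distribution of the projector estimator

Let $\hat\Pi$ be a projector of rank $P$ with $U^+\hat\Pi U$ invertible. Its range is spanned by $U+\Delta$ for a unique $\Delta$ with $U^+\Delta=0$.

We say that $\hat\Pi$ has *precision* $\Omega>0$ if, with probability tending to one, $\Delta=\Delta_0+\Delta_1$, where $U^+\Delta_0=0$, the law of $\Delta_0$ is invariant under left multiplication by $\mathcal G$, and

$$\frac KN\Delta_0^+\Delta_0\to\Omega^{-1},\qquad\|\Delta_1\|=O_P(K^{-1/2}),\qquad D_a^+\Delta_1=o_P(K^{-1/2})\ \text{ for all }a. \tag{14}$$

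By invariance, $\Delta_0$ has the law of $Z(Z^+Z)^{-1/2}(\Delta_0^+\Delta_0)^{1/2}$, where $Z$ is independent of $\Delta_0$ and has $P$ independent standard Gaussian columns in the noise subspace. Since $Z^+Z/N\to I$, (14) implies

$$\Big(\sqrt K\,\mathrm{Re\,tr}(D_a^+\Delta\Omega)\Big)_{a\le L}\to_d\mathcal N\big(0,\ d^{-2}J(\Omega)\big). \tag{15}$$

**Result 1.** *Assume H1 and H2, with any generators.*

*(a) If $\ell_P^2>c$, then $\Pi_{\rm pc}$ has precision $\Omega_c$.*

*(b) $\Pi_{\rm st}$ has precision $\Omega_0$, with no condition relating $\ell_P$ to $c$.*

### 4.3. Subspace AMV bound

The following algorithm uses the data only through a rank-$P$ projector $\hat\Pi$. First compute

$$\tilde\theta\in\arg\max_{\theta\in\Theta}\mathrm{tr}(\Pi(\theta)\hat\Pi). \tag{16}$$

Let $\tilde U$ be an orthonormal basis of the range of $A(\tilde\theta)$. Put $\tilde D_a=\partial_a\Pi(\tilde\theta)\tilde U$ and $\tilde G=\tilde U^+\hat\Pi\tilde U$. Then set

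$$\begin{gathered}\mathrm{alg}(\hat\Pi)=\tilde\theta+F^{-1}\psi,\\ \psi_a=\mathrm{Re\,tr}\big[\tilde D_a^+\hat\Pi\tilde U(I-\tilde G)^{-1}\big],\qquad F_{ab}=\mathrm{Re\,tr}\big[\tilde D_a^+\tilde D_b\tilde G(I-\tilde G)^{-1}\big].\end{gathered} \tag{17}$$

The output does not depend on the choice of $\tilde U$. No eigenvalue estimate is needed, because the angles between the two subspaces supply the optimal weights.

**Result 2.** *Assume H1 and H2. If $\hat\Pi$ has precision $\Omega$, then*

$$\sqrt K\big(\mathrm{alg}(\hat\Pi)-\theta_0\big)\to_d\mathcal N\big(0,J(\Omega)^{-1}\big).$$

The next result shows that no other equivariant estimate and no other algorithm improves on $J(\Omega_c)^{-1}$.

**Result 3.** *Assume H1–H3. Every subspace statistic $T=(M,\eta)$ satisfies $\Omega_T\le\Omega_c+o(1)I$. Hence every subspace-based estimator satisfies*

$$\mathcal R(v)\ge v^TJ(\Omega_c)^{-1}v. \tag{18}$$

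*If $\ell_P^2>c$, then $\mathrm{alg}(\Pi_{\rm pc})$ attains (18) for all $v$.*

*Moreover, let $c>0$ and let $\hat\Pi$ project onto the range of $M$. If $U^+\hat\Pi U$ converges to a deterministic matrix $\Gamma$, then $\Gamma<I$ and*

$$\Omega_T\to c\,\Gamma(I-\Gamma)^{-1}. \tag{19}$$

*For $T=\Pi_{\rm pc}$, this limit is $\Omega_c$ for all values of the $\ell_i$.*

Formula (19) is the large-array counterpart of [1, Result 2]. It gives the information in the projector of any $M$-estimate from its limiting overlap with the signal subspace.

When $\ell_P^2>c$, the bound (18) has a simple form in the notation of [1]. For model (1) with $\sigma^2=1$, it is the limit of the CRB formula [1, (45)] after replacing $H=R_xA^+\Sigma^{-1}AR_x$ by

$$H-\frac NK\,(A^+\Sigma A)^{-1}.$$

### 4.4. Efficiency

Comparing (18) with the CRB gives the range of array sizes in which equivariant projectors can be efficient.

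**Result 4.** *Assume H1–H3. An efficient estimator based on a subspace statistic exists if and only if $c=0$. If $c=0$, then $\mathrm{alg}(\Pi_{\rm pc})$ is efficient. If $c>0$, then every subspace-based estimator satisfies*

$$\mathcal R(v)\ge\frac{v^T\mathrm{CRB}\,v}{(1-c/\ell_1^2)_+}\qquad\text{for all }v\ne0. \tag{20}$$

*In particular, its risk is infinite if $\ell_1^2\le c$.*

Thus the conclusion of [1, Result 3] fails for every $c>0$, even with the ML $M$-estimate and a known generator. Steering the projector restores it.

**Result 5.** *Assume H1 and H2. For any generators,*

$$\sqrt K\big(\mathrm{alg}(\Pi_{\rm st})-\theta_0\big)\to_d\mathcal N\big(0,J(\Omega_0)^{-1}\big). \tag{21}$$

*If H3 also holds, this estimator is efficient. No estimator has a smaller risk, even if it uses the whole sample and knows $g$.*

The estimator in (21) does not depend on $g$. Under H3 it therefore attains the semiparametric CRB, which equals the stochastic CRB by [1, Result 5]. The condition $\xi\to1$ is necessary for this estimator to do so, since its covariance does not involve $\xi$ while the CRB is proportional to $1/\xi$.

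## 5. Numerical illustrations

Consider one circular source and a uniform linear array with steering vector $N^{-1/2}(e^{in\theta/N})_{0\le n<N}$. Take $\Theta=[-\pi N/2,\pi N/2]$ and $|\theta_0|\le N$, so that $\theta/N$ is the spatial frequency. Here $\ell$ is $N$ times the signal-to-noise ratio per sensor.

Condition (3) follows from the form of the Dirichlet kernel, and $D_1^+D_1\to1/12$. Hence $J(\Omega)=\Omega/6$. The best equivariant projector gives the risk $6(1+\ell)/(\ell^2-c)_+$, while the steered projector gives $6(1+\ell)/\ell^2$.

**Table 1.** Limiting risks for $c=1/2$, evaluated from these formulas.

| $\ell$ | 0.5 | 0.8 | 1 | 2 | 4 |
|---|---|---|---|---|---|
| Best equivariant projector | $\infty$ | 77.14 | 24 | 5.14 | 1.94 |
| Steered projector (equal to the CRB) | 36 | 16.88 | 12 | 4.50 | 1.88 |

Above the threshold, reducing the data to the principal subspace is asymptotically equivalent to discarding $N/\ell^2$ of the $K$ snapshots.

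## 6. Conclusion

Under H1–H3, equivariant subspaces of dimension $o(N)$ retain at best the fraction $(1-c/\ell_i^2)_+$ of the information in each signal mode. They can be efficient exactly when $N=o(K)$. The steered projector is efficient for every finite $c$, without knowledge of the generator or moment assumptions.

Some cases are not settled here. When only some modes satisfy $\ell_i^2>c$, we have shown that the bound on the Fisher information is sharp, but we have not constructed an estimator that attains (18). We have not treated diverging $\ell_i$, a growing number of sources, or optimality when $\xi\not\to1$. For fixed $N$, the theorem of [1] remains the applicable one.

## Appendix A

Under H3, the model is differentiable in quadratic mean along the paths used below [23, Lemma 7.6]. The derivative of the mean of a bounded statistic is therefore its covariance with the score.

**Proof of Theorem 1.** For $O\in\mathcal G$, the pairs $(T,S)$ and $(O\cdot T,OS)$ have the same law. Hence $O\bar S$ has the law of $\bar S$. Averaging over the Haar measure of $\mathcal G$ gives

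$$\mathrm E\big[d\,\mathrm{Re\,tr}(D^+\bar S)\big]^2=\frac d{N-P}\mathrm{tr}\big(D\,\mathrm E[\bar S^+\bar S]D^+\big)=Kd\,\mathrm{tr}(D\Omega_TD^+).$$

Fix $w\in\mathbb R^L$ and put $\theta_t=\theta_0+tw$. Solve $\dot U_t=\frac{d\Pi(\theta_t)}{dt}U_t$ with $U_0=U$. Then $U_t$ is an orthonormal basis of the range of $A(\theta_t)$ and $U_t^+\dot U_t=0$ [25, Sec. II.4.2]. The matrices $I+U_t\Lambda U_t^+$ belong to the model because $R_x$ is unrestricted. For a constant $\kappa>0$ and large $K$, this path stays in $\mathcal V_K(\tau)$ when $|t|\le t_0=\kappa\tau/\sqrt K$.

By equivariance, $\Omega_T$ is constant along the path. Also $\dot U_t=D_w+O(|t|)$. The information of $T$ is thus at most $K(w^TJ(\Omega)w+o(1))$, uniformly for $|t|\le t_0$.

Give $t$ the prior $q(t)=t_0^{-1}\cos^2(\pi t/2t_0)$ on $[-t_0,t_0]$, whose information is $\pi^2/t_0^2$. Let $\zeta(T)$ be $v^T\hat\theta$ clipped to the range of $v^T\theta_t$. Integration by parts gives

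$$v^Tw=\mathrm E\big[(\zeta(T)-v^T\theta_t)(\text{score}_t+q'(t)/q(t))\big].$$

The score may be replaced by its conditional mean given $(T,t)$. The Cauchy–Schwarz inequality then yields

$$K\,\mathrm E(\zeta-v^T\theta_t)^2\ge\frac{(v^Tw)^2}{w^TJ(\Omega)w+\pi^2/(\kappa\tau)^2+o(1)}.$$

Clipping does not increase the error, and $K(\zeta-v^T\theta_t)^2\le(2\kappa\tau v^Tw)^2\le\tau^3$ for large $\tau$. Let $K\to\infty$, then $\tau\to\infty$, and optimize over $w$ to get (11). For the whole sample, $\Omega_T\to\Omega_0$ by Lemma 1(d) below. □

**Lemma 1.** *Under H1:*

*(a) $U^+CU\to I+\Lambda$ in $L^2$.*

*(b) $(K/N)\,U^+C\Pi^\perp CU\to I+\Lambda$ in $L^1$.*

*(c) $\Pr(\|C\|\le\kappa_0)\to1$ for some constant $\kappa_0$, and $\|C-\Sigma\|\to0$ if $c=0$.*

*(d) If H3 holds, $\mathrm E\|S-K\Pi^\perp CU\Phi\|_F^2=o(KN)$. Consequently $S^+S/(KN)\to\Omega_0$ in $L^1$.*

**Proof.** Put $z_k=\sqrt N(I+\Lambda)^{1/2}U^+e_k$. All its moments are bounded, and $\mathrm E z_kz_k^+=I+\Lambda$. Put $\rho_k=\|\Sigma^{1/2}e_k\|^2$, so that $1\le\rho_k\le1+\|z_k\|^2/N$. Then $U^+CU=K^{-1}\sum_k z_kz_k^+/\rho_k$, which gives (a).

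Let $X_k=\sqrt N\,\Pi^\perp e_kz_k^+$ and $X=\sum_kX_k$. We have

$$\frac{X^+X}{KN}=\frac1K\sum_k\|\Pi^\perp e_k\|^2z_kz_k^++\frac1K\sum_{j\ne k}(e_j^+\Pi^\perp e_k)z_jz_k^+.$$

The first sum tends to $I+\Lambda$ in $L^2$. Given the $z_k$, the vectors $\Pi^\perp e_k$ are independent and spherically symmetric in the noise subspace. Terms of the second sum with different index sets $\{j,k\}$ are therefore uncorrelated, and each has second moment $O(1/N)$. Hence $X^+X/(KN)\to I+\Lambda$ in $L^2$.

Next,

$$K\Pi^\perp CU-X=\sum_k(\rho_k^{-1}-1)X_k,\qquad S-X\Phi=\sum_k\Big(\frac{\phi(Q_k)Q_k}N-1\Big)X_k\Phi.$$

Both sums have independent terms, which are centred by the symmetry $\Pi^\perp e_k\mapsto-\Pi^\perp e_k$. The first has second moment $O(K/N)$. The second has second moment $o(KN)$, by (5) and the independence of $Q_k$ and $e_k$. This proves (b) and (d).

Since $\rho_k\ge1$, the vectors $\sqrt Ny_k/\|y_k\|$ have bounded sub-Gaussian norm. For such vectors, [26, Theorem 5.39 and Remark 5.40] gives $\|C-\mathrm EC\|\le\kappa(\sqrt{N/K}+N/K)$ with probability tending to one. The bounds on $\rho_k$ give $\|\mathrm EC-\Sigma\|=O(1/N)$. This proves (c). □

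For $c>0$, define

$$\lambda(x)=(1+x)\Big(1+\frac cx\Big),\quad\lambda_i=\lambda(\ell_i),\quad\lambda_+=(1+\sqrt c)^2,\quad\gamma_i=\frac{(1-c/\ell_i^2)_+}{1+c/\ell_i}.$$

With $\Gamma_c=\mathrm{diag}(\gamma_i)$, a direct computation gives

$$\Gamma_c<I,\qquad c\,\Gamma_c(I-\Gamma_c)^{-1}=\Omega_c. \tag{22}$$

**Lemma 2.** *Assume H1 and $c>0$. There are probability measures $\mu_i$ with $\mu_i(\{\lambda_i\})=\gamma_i$ such that $U^+f(C)U\to\mathrm{diag}(\int f\,d\mu_i)$ for every bounded continuous $f$. The $(P+1)$-th largest eigenvalue of $C$ is at most $\lambda_++o_P(1)$.*

**Proof.** We may take the $y_k$ Gaussian with covariance $\Sigma$. Then $\max_k|\|y_k\|^2/N-1|\to0$. So $C$ differs by $o_P(1)$ in norm from $C'=K^{-1}\sum_ky_ky_k^+$, and it suffices to treat $C'$.

Let $Y_1$ and $Y_2$ be the $P\times K$ and $(N-P)\times K$ matrices of signal and noise coordinates of the data. They are independent. We use two standard facts [27]. First, $\|Y_2^+Y_2/K\|\to\lambda_+$, which gives the eigenvalue claim by interlacing. Second, for $\mathrm{Im}\,z>0$, $K^{-1}\mathrm{tr}(Y_2^+Y_2/K-z)^{-1}$ tends to the Stieltjes transform $m(z)$ of a law on $[0,\lambda_+]$, which solves $z=-1/m+c/(1+m)$.

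By the Schur complement formula,

$$U^+(C'-z)^{-1}U=-\frac1z\Big[I+\frac1KY_1\big(Y_2^+Y_2/K-z\big)^{-1}Y_1^+\Big]^{-1}.$$

Given $Y_2$, the entries in the bracket have variance $O(1/K)$. The limit is therefore diagonal, with entries $m_i(z)=-[z(1+(1+\ell_i)m(z))]^{-1}$. Since $\|C'\|=O_P(1)$, these are Stieltjes transforms of probability measures $\mu_i$, and the convergence for $f$ follows.

For $x>\sqrt c$, we have $m(\lambda(x))=-1/(1+x)$, and so

$$m_i(\lambda(x))=-\frac{1+x}{\lambda(x)(x-\ell_i)}.$$

If $\ell_i<\sqrt c$, then $m_i$ is analytic across $(\lambda_+,\infty)$, which contains $\lambda_i$. There is then no atom at $\lambda_i$. If $\ell_i\ge\sqrt c$, then $\mu_i$ has no mass above $\lambda_i$, and

$$\mu_i(\{\lambda_i\})=\lim_{x\downarrow\ell_i}(\lambda_i-\lambda(x))\,m_i(\lambda(x))=\frac{(1+\ell_i)\lambda'(\ell_i)}{\lambda_i}=\gamma_i.\qquad\square$$

**Lemma 3.** *Assume H1, H3 and $c>0$. Let $\hat\Pi$ be an equivariant projector of rank at most $r_K=o(N)$, and put $G=U^+\hat\Pi U$. Then:*

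*(a) $\|\hat\Pi(S/K-cU)\|_F\to0$.*

*(b) $G\le\Gamma_c+o_P(1)I$.*

*(c) $U^+\Pi_{\rm pc}U\to\Gamma_c$. This part does not need H3.*

**Proof.** *Integration by parts.* Let $B$ be a bounded $N\times N$ statistic that becomes $OBO^+$ when the data are multiplied by a unitary $O$. Let $x$ be a unit vector of the noise subspace, and put $W=xu_i^+-u_ix^+$. Under the scatter matrix $e^{tW}\Sigma e^{-tW}$, the mean of $B$ is $e^{tW}(\mathrm EB)e^{-tW}$. The score at $t=0$ is $d\,\mathrm{Re}(x^+s_i)$. Differentiating the mean of $x^+Bu_i$ gives

$$d\,\mathrm E\big[x^+Bu_i\ \mathrm{Re}(x^+s_i)\big]=\mathrm E[u_i^+Bu_i]-\mathrm E[x^+Bx].$$

Take real parts and sum over the $d(N-P)$ vectors $x$ of an orthonormal basis of the noise subspace, viewed as a real space. We obtain

$$\mathrm E\,\mathrm{Re}\big[(s_i-(N-P)u_i)^+Bu_i\big]=-\mathrm E\,\mathrm{Re\,tr}(\Pi^\perp B). \tag{23}$$

*Proof of (a).* Since $\Phi_{ii}\lambda_i=\Phi_{ii}(1+\ell_i)+c$, Lemma 1(a) and (d) give

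$$\frac{s_i-(N-P)u_i}K=\Phi_{ii}(C-\lambda_iI)u_i+\varepsilon_i,\qquad\mathrm E\|\varepsilon_i\|^2\to0. \tag{24}$$

Let $\Pi'$ be any equivariant projector of rank at most $r_K$. Apply (23) to $B=\Pi'(C-\lambda_iI)\mathbf 1\{\|C\|\le\kappa_0\}$. This matrix has bounded norm and rank at most $r_K$, so the right side of (23) is $o(K)$. By (24),

$$\mathrm E\big[\|\Pi'(C-\lambda_iI)u_i\|^2\,\mathbf 1\{\|C\|\le\kappa_0\}\big]\to0. \tag{25}$$

Taking $\Pi'=\hat\Pi$ and using (24) again proves (a).

*Proof of (b).* Fix $\epsilon>0$. Put $\chi_i(x)=(1-|x-\lambda_i|/\epsilon)_+$ and $f_i(x)=(1-\chi_i(x))/(x-\lambda_i)$, with $f_i(\lambda_i)=0$. Then $|f_i|\le1/\epsilon$. The projector $\Pi'$ onto the range of $f_i(C)\hat\Pi$ is equivariant and has rank at most $r_K$. By (25),

$$\hat\Pi(I-\chi_i(C))u_i=\hat\Pi f_i(C)\,\Pi'(C-\lambda_iI)u_i\to0.$$

Let $V$ have columns $\chi_i(C)u_i$. Then $G=V^+\hat\Pi V+o_P(1)\le V^+V+o_P(1)I$. By Lemma 2, $V^+V\to\mathrm{diag}(\int\chi_i^2d\mu_i)$. This matrix decreases to $\Gamma_c$ as $\epsilon\downarrow0$, which proves (b).

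*Proof of (c).* The law of $\Pi_{\rm pc}$ does not depend on $g$, so (b) applies to it with a Gaussian generator. For the reverse inequality, take a continuous $f$ with $0\le f\le1$ that vanishes on a neighbourhood of $[0,\lambda_+]$ and equals one at each $\lambda_i$ with $\ell_i^2>c$. By Lemma 2, $f(C)\le\Pi_{\rm pc}$ with probability tending to one, and the limit of $U^+f(C)U$ is at least $\Gamma_c$. □

**Lemma 4.** *Assume H1 and H2. Let $M_0$ be a random Hermitian matrix whose law is invariant under conjugation by $\mathcal G$. Suppose that*

$$\|M_0\|=O_P(1),\quad\|\Pi^\perp M_0U\|=O_P(\sqrt{N/K}),\quad U^+M_0U\to W,\quad\mathrm{tr}(\Pi^\perp M_0)/N\to\nu,$$

*where $W>\nu I$ are deterministic. Put $\bar M=UWU^++\nu\Pi^\perp$. Let $M$ be Hermitian with $\|M-M_0\|=O_P(K^{-1/2})$. Then:*

*(a) $x^+(M-\bar M)x'\to0$, uniformly over any $e^{o(N)}$ deterministic pairs of uniformly bounded vectors.*

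*(b) Any maximizer $\tilde\theta$ of $\mathrm{tr}(\Pi(\theta)M)$ satisfies $\tilde\theta-\theta_0=O_P(K^{-1/2})$.*

**Proof.** The matrix $M_0$ has the law of $OM_0O^+$, where $O$ is independent and Haar distributed on $\mathcal G$. Fix $M_0$ and a unit vector $x$. Then $x^+OM_0O^+x$ is a $2\|M_0\|$-Lipschitz function of $O^+\Pi^\perp x$, which is uniform on a sphere of radius at most one. Its conditional mean is $x^+\bar Mx+o_P(1)$, uniformly in $x$. By concentration on the sphere, a deviation larger than $\epsilon\|M_0\|$ has probability at most $2e^{-\kappa N\epsilon^2}$. A union bound and polarization give (a).

For fixed $\epsilon$, $\Theta$ has an $\epsilon$-net with $e^{o(N)}$ points. Part (a) and the Lipschitz property give $\sup_\theta|\mathrm{tr}(\Pi(\theta)(M-\bar M))|\to0$. On the other hand,

$$\begin{aligned}\mathrm{tr}\big[(\Pi(\theta_0)-\Pi(\theta))\bar M\big]&=\mathrm{tr}\big[(I-U^+\Pi(\theta)U)(W-\nu I)\big]\\&\ge\tfrac12\lambda_{\min}(W-\nu I)\,\|\Pi(\theta)-\Pi(\theta_0)\|_F^2.\end{aligned}$$

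By (3), $h=\tilde\theta-\theta_0$ tends to zero. Moreover, for some $\kappa>0$ and with probability tending to one,

$$\kappa\|h\|^2\le\mathrm{tr}\big[(\Pi(\tilde\theta)-\Pi(\theta_0))(M-\bar M)\big].$$

Expand $\Pi$ to second order. Its derivatives and the remainder have bounded rank, so by (a) the right side is $2\,\mathrm{Re\,tr}(D_h^+MU)+o_P(\|h\|^2)$. Averaging over $O$ gives

$$\mathrm E_O\|D_a^+O\Pi^\perp M_0U\|_F^2=\frac{\|D_a\|_F^2\,\|\Pi^\perp M_0U\|_F^2}{N-P}=O_P(1/K).$$

Thus $D_a^+MU=O_P(K^{-1/2})$, and (b) follows. □

In the next two proofs, we use the following orthonormal basis at $\tilde\theta=\theta_0+h$:

$$\tilde U=\Pi(\tilde\theta)U\big(U^+\Pi(\tilde\theta)U\big)^{-1/2}=U+D_h+O(\|h\|^2). \tag{26}$$

**Proof of Result 1.** (a) The law of $\Delta$ is $\mathcal G$-invariant, so we take $\Delta_1=0$. If $c>0$, Lemma 3(c) and (22) give

$$\Delta^+\Delta=(U^+\Pi_{\rm pc}U)^{-1}-I\to\Gamma_c^{-1}-I=c\,\Omega_c^{-1}.$$

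If $c=0$, then $\|C-\Sigma\|\to0$ and hence $\Delta\to0$. The principal subspace is invariant under $C$, so $C(U+\Delta)=(U+\Delta)W$ with $W=U^+C(U+\Delta)\to I+\Lambda$. Applying $\Pi^\perp$ gives

$$\Pi^\perp CU=\Delta(W-I)-\Pi^\perp(C-I)\Delta=\Delta\Lambda+o_P(\|\Delta\|).$$

By Lemma 1(b), $(K/N)\Delta^+\Delta\to\Lambda^{-1}(I+\Lambda)\Lambda^{-1}=\Omega_0^{-1}$.

(b) Since $\mathrm{tr}\,C=N$, Lemma 1 shows that Lemma 4 applies to $M=M_0=C$, with $W=I+\Lambda$ and $\nu=1$. Hence $h=\theta_C-\theta_0=O_P(K^{-1/2})$. By (26), the range of $\Pi_{\rm st}$ is that of $B=B_0+B_1$, where

$$B_0=(C-I)U,\qquad B_1=(C-I)D_h+O_P(1/K).$$

We have $U^+B_0\to\Lambda$ and $\|B_1\|=O_P(K^{-1/2})$. Lemma 4(a) gives $D_a^+(C-I)D_b\to0$, so $D_a^+B_1=o_P(K^{-1/2})$.

Put $\Delta_0=\Pi^\perp B_0(U^+B_0)^{-1}$. Its law is $\mathcal G$-invariant, and $(K/N)\Delta_0^+\Delta_0\to\Omega_0^{-1}$ by Lemma 1(b). In particular, $D_a^+\Delta_0=O_P(K^{-1/2})$. Since $\Delta=\Pi^\perp B(U^+B)^{-1}$,

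$$\Delta_1=\Delta-\Delta_0=(\Pi^\perp B_1-\Delta_0U^+B_1)(U^+B)^{-1},$$

which satisfies the last two conditions in (14). □

**Proof of Result 2.** Let $\hat\Pi_0$ project onto the range of $U+\Delta_0$. Then

$$\hat\Pi_0=(U+\Delta_0)G_0(U+\Delta_0)^+,\qquad G_0=(I+\Delta_0^+\Delta_0)^{-1}\to\Gamma=(I+c\,\Omega^{-1})^{-1}.$$

Also $\|\hat\Pi-\hat\Pi_0\|=O_P(K^{-1/2})$. Lemma 4 applies with $M=\hat\Pi$, $M_0=\hat\Pi_0$ and $\bar M=U\Gamma U^+$. Hence $h=\tilde\theta-\theta_0=O_P(K^{-1/2})$.

We first find the limit of the weights. The matrix $I-\tilde G$ is the Gram matrix of $(I-\hat\Pi)\tilde U=(I-\hat\Pi_0)U+O_P(K^{-1/2})$. The leading term has Gram matrix $I-G_0=\Delta_0^+\Delta_0G_0$, which is of order $N/K$. Since $N\to\infty$, the error is negligible, and

$$\frac NK(I-\tilde G)^{-1}\to\Gamma^{-1}\Omega,\qquad\frac NKF\to\frac1dJ(\Omega). \tag{27}$$

Next, write $\tilde D_a=D_a+\sum_bh_bD_{ab}+O(\|h\|^2)$, with $D_{ab}$ deterministic and bounded. Differentiating $\tilde D_a^+\tilde U=0$ gives $D_{ab}^+U=-D_a^+D_b$. By (26),

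$$\tilde D_a^+\hat\Pi\tilde U=D_a^+\hat\Pi U+\sum_bh_b\big(D_{ab}^+\hat\Pi U+D_a^+\hat\Pi D_b\big)+O_P(1/K).$$

The first term equals $D_a^+\Delta(I+\Delta^+\Delta)^{-1}$, and $D_a^+\Delta=O_P(K^{-1/2})$. In the sum, Lemma 4(a) allows us to replace $\hat\Pi$ by $U\Gamma U^+$. Thus

$$\tilde D_a^+\hat\Pi\tilde U=D_a^+(\Delta-D_h)\Gamma+o_P(K^{-1/2}).$$

Inserting this and (27) into (17) cancels $h$ and leaves

$$\mathrm{alg}(\hat\Pi)-\theta_0=d\,J(\Omega)^{-1}\big(\mathrm{Re\,tr}(D_a^+\Delta\Omega)\big)_{a\le L}+o_P(K^{-1/2}).$$

The conclusion follows from (15). □

**Proof of Result 3.** For $c=0$, the inequality $\Omega_T\le\Omega_0+o(1)I$ follows from Jensen's inequality and Lemma 1(d). Assume now that $c>0$. Let $\hat\Pi$ project onto the range of $M$, let $\Xi$ project onto the range of $\Pi^\perp\hat\Pi$, and put $G=U^+\hat\Pi U$.

*Step 1: $\bar S=\mathrm E[\Xi S\mid T]$.* Let $f(T)$ be a bounded measurable $N\times P$ matrix. Define $\bar f(T)=\int_{\mathcal G}O^+f(O\cdot T)\,dO$. Since $\mathcal G$ preserves the law of the data,

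$$\mathrm E\,\mathrm{tr}\big[f(T)^+(\Pi^\perp-\Xi)S\big]=\mathrm E\,\mathrm{tr}\big[\bar f(T)^+(\Pi^\perp-\Xi)S\big].$$

The identity $\bar f(O\cdot T)=O\bar f(T)$ holds for every $T$ and every $O\in\mathcal G$. The reflection $O=I-2(\Pi^\perp-\Xi)$ belongs to $\mathcal G$ and fixes the range of $M$ pointwise, so it fixes $T$. Hence $(\Pi^\perp-\Xi)\bar f(T)=0$, and the expectation above vanishes. As $f$ is arbitrary and $S=\Pi^\perp S$, the claim follows.

*Step 2: $\Xi S/K$ is close to a function of $T$.* Fix $\gamma_*$ with $\|\Gamma_c\|<\gamma_*<1$. By Lemma 3(b), the event $\mathcal E=\{\|G\|\le\gamma_*\}$ has probability tending to one. Let $\hat U$ be an orthonormal basis of the range of $\hat\Pi$. Put $V=\hat U^+U$, so that $V^+V=G$. On $\mathcal E$,

$$\Xi=\Pi^\perp\hat U(I-VV^+)^{-1}\hat U^+\Pi^\perp,\qquad\|(I-VV^+)^{-1}\|\le(1-\gamma_*)^{-1}.$$

Lemma 3(a) gives $\|\hat U^+S/K-cV\|_F\to0$. Since $(I-VV^+)^{-1}V=V(I-G)^{-1}$, we get

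$$\|\Xi S/K-\Psi\|_F\to0,\qquad\Psi=c\,\Pi^\perp\hat\Pi U(I-G)^{-1}\mathbf 1_{\mathcal E}.$$

The matrix $\Psi$ is a uniformly bounded function of $T$. By Lemma 1(d), $\|S/K\|_F^2$ is uniformly integrable, so the convergence holds in $L^2$. Conditioning on $T$ and using Step 1 gives $\mathrm E\|\bar S/K-\Psi\|_F^2\to0$.

*Step 3: the information.* Since $U^+\hat\Pi\Pi^\perp\hat\Pi U=G-G^2$, we have $\Psi^+\Psi=c^2G(I-G)^{-1}\mathbf 1_{\mathcal E}$. Therefore

$$\Omega_T=c\,\mathrm E\big[G(I-G)^{-1}\mathbf 1_{\mathcal E}\big]+o(1).$$

Bounded convergence gives (19). The map $G\mapsto G(I-G)^{-1}=(I-G)^{-1}-I$ is operator monotone, so Lemma 3(b) and (22) give $\Omega_T\le\Omega_c+o(1)I$. By Lemma 3(c), the limit equals $\Omega_c$ for $\Pi_{\rm pc}$.

For every $c\ge0$, Theorem 1 now yields (18). When $\ell_P^2>c$, Results 1(a) and 2, with the local uniformity noted in Section 3.1, show that $\mathrm{alg}(\Pi_{\rm pc})$ attains it. □

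**Proof of Result 4.** If $c=0$, the attained bound in Result 3 is the CRB. If $c>0$, then $\Omega_c\le(1-c/\ell_1^2)_+\Omega_0$. The linearity and monotonicity of $J$, together with (18), give (20). □

**Proof of Result 5.** Results 1(b) and 2 give (21). By Section 3.1, the risk is $v^TJ(\Omega_0)^{-1}v$. Under H3, Theorem 1 applied to the whole sample shows that no estimator has a smaller risk. □
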